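\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\title{Posterior Concentration for Adaptive Partitioning:\\
A Short Proof without Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Liu and
Wong on the posterior concentration rate of Bayesian histograms on binary
partitions. The proof rests on one deterministic inequality: the
likelihood of a histogram with $I$ cells exceeds the marginal likelihood
by a factor of at most $n^{O(I)}$. This inequality controls both the
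numerator and the denominator of the posterior, so that no covering, test
or empirical process bound is needed. The argument uses fewer hypotheses
than the original one. It also replaces the factor $(\log n)^{2+1/(2r)}$
in the rate by any factor that grows faster than $(\log n)^{1/2}$.
\end{abstract}

\noindent\emph{MSC subject classifications.} Primary 62G20; secondary 62G07.\\
\emph{Keywords.} Density estimation, posterior concentration rate, binary
partition, marginal likelihood.

\section{Introduction}

This paper concerns the large-sample behavior of Bayesian histograms
whose partition is learned from the data. A histogram on a regular grid
is of little use in high dimensions, since most of its cells are empty. A
prior on partitions lets the data decide where small cells are needed.
The optional P\'olya tree \cite{WM} and Bayesian sequential partitioning
\cite{LJW} are two methods of this kind.

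Liu and Wong \cite{LW15} obtained a concentration rate for such a prior.
Suppose that the true density can be approximated within Hellinger
distance $O(I^{-r})$ by a histogram on a binary partition with $I$ cells.
Their Theorem 2.1 states that the posterior concentrates at the rate
$n^{-r/(2r+1)}(\log n)^{2+1/(2r)}$, although the prior is not tuned to
the value of $r$. The subject was developed further in
\cite{LLW17,LLW23}; the comparisons made below are with the text of
\cite{LW15}.

The proof in \cite{LW15} treats the numerator and the denominator of the
posterior by different methods. For the numerator, it divides the
partition sizes into three ranges. Two ranges are handled by the
bracketing entropy bounds of \cite{LW14} and the likelihood ratio
inequality of Wong and Shen \cite{WS}, and the third by Stirling's
formula. For the denominator, it combines a lemma of \cite{SW}, a
comparison of divergences from \cite{WS}, and a small-ball estimate for
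the Dirichlet distribution.

Our purpose is to show that one elementary estimate can serve for both.
Write $L(f)$ for the likelihood of $f$ and $Z$ for its integral against
the prior. For every sample and every histogram $f$ with $I$ cells that
the prior allows,
\begin{equation}\label{eq:key}
  L(f)\le n^{BI}Z,
\end{equation}
where $B$ is a constant. At a single good approximation to the true
density, \eqref{eq:key} is a lower bound for the denominator. At a general
$f$, it lets us replace $L(f)$ in the numerator by $L(f)^{1-s}$, whose
expectation is bounded directly in terms of the Hellinger distance. The
replacement costs a factor $n^{sBI}$. When $s$ is small, the prior penalty
on $I$ absorbs this factor for all partition sizes at once.

We next review the earlier work on which the argument draws. The general
theory of posterior rates in \cite{GGV,SW} requires entropy bounds. The
alternatives in \cite{WLP,Xing,Zhang} cover the model by small sets and
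sum a power of their prior masses. The closest to our proof is Zhang
\cite[Corollary 3.3]{Zhang}, which combines fractional moments of the
likelihood with a cover by upper brackets. It is well known that no cover
is needed if the procedure is changed by tempering the likelihood; see
\cite{BC,WH,Zhang,MHW,BPY}. We borrow the fractional moment calculation
from that literature, but our result is for the ordinary posterior.

Inequalities like \eqref{eq:key} are known as regret bounds in universal
coding \cite{KT} and portfolio theory \cite{Cover}. Our proof of
\eqref{eq:key} is the shrunken simplex argument of Blum and Kalai
\cite{BK}. General relations between regret and risk are studied in
\cite{GM}. Bounding the denominator through $\E\log Z$ goes back to Barron
\cite{Barron}; see also \cite[Lemma 1]{MHW}. The contribution here is the
double use of \eqref{eq:key}, which removes the covering step from the
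proof.

The rest of the paper is arranged as follows. Section~\ref{sec:main}
describes the prior and states the theorem. Section~\ref{sec:upper} proves
\eqref{eq:key} and bounds the numerator, Section~\ref{sec:lower} bounds
the denominator, and Section~\ref{sec:proof} puts the two bounds together.
No result from the papers cited above is assumed in the proofs.

\section{Main result on posterior concentration}\label{sec:main}

Let $Y_1,\dots,Y_n$ be independent observations from a Lebesgue density
$f_0$ on $\Omega=[0,1]^p$. Their joint law is denoted by $P_0^n$, and
expectation under it by $\E$. The Hellinger distance and the
Kullback--Leibler divergence are given by
\[
  \rho^2(f,g)=\int_\Omega\bigl(\sqrt f-\sqrt g\bigr)^2,
  \qquad
  K(f_0,g)=\int_\Omega f_0\log\frac{f_0}{g}.
\]

\subsection{Histograms on binary partitions}

A \emph{binary partition} of size $I$ is obtained from $\Omega$ by $I-1$
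successive cuts, each of which halves one existing cell along one
coordinate. There are $kp$ choices for the $k$th cut, so the number $T_I$
of such partitions is at most $(pI)^I$. Let $\Theta_I$ consist of the
densities
\[
  f=\sum_{i=1}^I\frac{\theta_i}{|\Omega_i|}\mathbf 1_{\Omega_i},
  \qquad \theta_i\ge0,\quad \sum_{i=1}^I\theta_i=1,
\]
where $\{\Omega_i\}_{i=1}^I$ is a binary partition and $|\Omega_i|$ is the
volume of $\Omega_i$. We call the $\theta_i$ the \emph{weights} of $f$.
Since a density has many such representations, we regard the partition as
part of the parameter $f$, and write $I(f)$ for its size.

\subsection{Approximation error}

We assume that $\int f_0^2<\infty$ and that, for some $A,r>0$, there are
$f_I\in\Theta_I$ with
\begin{equation}\label{eq:approx}
  \rho(f_0,f_I)\le AI^{-r},\qquad I\ge1.
\end{equation}
Both assumptions are made in \cite{LW15} for the class called
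$\mathcal F_0$ there. That paper also assumes a matching lower bound on
the approximation error, which we do not need.

\subsection{Prior specification}\label{subsec:prior}

The prior is that of \cite{LW15}. Fix $\lambda,D,\kappa>0$ and
$0<\alpha<1$, and put
\[
  \tau_I=DI^{-\kappa},\qquad
  \Delta_I=\Bigl\{\theta\in\mathbb R^I:\ \sum_{i=1}^I\theta_i=1,\
  \theta_i>\tau_I\text{ for all }i\Bigr\}.
\]
The size $I\in\{1,\dots,n\}$ has probability proportional to
$\exp(-\lambda I\log I)=I^{-\lambda I}$. Sizes for which $\Delta_I$ is
empty, if there are any, are omitted. Given $I$, the partition is uniform
among the $T_I$ possibilities. Given the partition, the weights have the
truncated Dirichlet density, proportional to $\prod_i\theta_i^{\alpha-1}$
on $\Delta_I$. We call $f$ \emph{admissible} if $I(f)\le n$ and its
weights lie in $\Delta_{I(f)}$.

A constant factor in the prior cancels from the posterior. We therefore
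let $\Pi$ be the multiple of the prior that gives mass exactly
$I^{-\lambda I}$ to each size that occurs.

\subsection{Posterior concentration rate}

The posterior distribution is
\[
  d\Pi(f\mid Y_1,\dots,Y_n)=\frac{L(f)}{Z}\,d\Pi(f),\qquad
  L(f)=\prod_{j=1}^n\frac{f(Y_j)}{f_0(Y_j)},\qquad
  Z=\int L\,d\Pi.
\]
Throughout, we discard the null event on which some $f_0(Y_j)$ is zero.
A sequence $\epsilon_n\to0$ is a \emph{posterior concentration rate} if,
for all sufficiently large $M$, the posterior mass of
$\{f:\rho(f,f_0)\ge M\epsilon_n\}$ tends to zero in $P_0^n$-probability.

\begin{theorem}\label{thm:main}
Suppose that $\int f_0^2<\infty$ and that \eqref{eq:approx} holds. Let the
prior be as in Section~\ref{subsec:prior}, with $\kappa>2r+1$. There is a
constant $s>0$, depending only on $\lambda$, $\kappa$ and $r$, with the
following property. If
\begin{equation}\label{eq:eps}
  \frac{\epsilon_n}{n^{-\frac{r}{2r+1}}(\log n)^{1/2}}\longrightarrow\infty,
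\end{equation}
then, with $P_0^n$-probability tending to one,
\[
  \Pi\bigl(f:\rho(f,f_0)\ge\epsilon_n\mid Y_1,\dots,Y_n\bigr)
  \le\exp(-sn\epsilon_n^2/2).
\]
In particular, $n^{-\frac{r}{2r+1}}(\log n)^{2+\frac1{2r}}$ is a posterior
concentration rate.
\end{theorem}

Theorem 2.1 of \cite{LW15} is the last assertion under the condition
$\kappa>\max(2,4r)$. It is contained in Theorem~\ref{thm:main}, because
$2r+1$ is the average of $2$ and $4r$.

For the proof we fix the notation
\begin{equation}\label{eq:constants}
  N=\bigl\lceil n^{\frac1{2r+1}}\bigr\rceil,\qquad
  B=\lambda+\kappa+3,\qquad
  s=\frac{\lambda}{(2r+2)B}.
\end{equation}
Thus $N\le n$, $0<s<1/2$ and $n^{sB}\le N^\lambda$. We take $n$ so large
that
\begin{equation}\label{eq:large}
  n\ge\max(3,\,4p/D)\qquad\text{and}\qquad \tau_N<1/n.
\end{equation}
The second condition holds eventually because $\kappa>2r+1$. The plan is
to bound the posterior exponential moment
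\begin{equation}\label{eq:ratio}
  W=\int e^{sn\rho^2(f,f_0)}\,d\Pi(f\mid Y_1,\dots,Y_n)=\frac UZ,
  \qquad
  U=\int e^{sn\rho^2(f,f_0)}L(f)\,d\Pi(f).
\end{equation}
We shall show that $\E\log W=O(N\log n)$, from which the theorem follows
by Markov's inequality.

\subsection{Discussion}

\subsubsection{Comparison to other proofs}
One could also approach Theorem~\ref{thm:main} through a general result
from \cite{GGV,SW,WLP,Zhang}. Each of these routes needs a prior mass
estimate and a Kullback--Leibler approximation, the counterparts of
Lemmas~\ref{lem:key} and~\ref{lem:kl}. Each also needs a cover of the
model, a bound on the size or weight of that cover, and the general result
itself. Here those three steps are replaced by the calculation in
Lemma~\ref{lem:upper} and the inequalities of Jensen and Markov. The
calculation works for every $\lambda>0$, whereas the proof in \cite{LW15}
takes $\lambda$ sufficiently large.

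\subsubsection{Comparison to the sieve MLE}
The rate proved in \cite{LW14} for the sieve maximum likelihood estimator,
with the partition size chosen according to $r$, is
$n^{-\frac r{2r+1}}(\log n)^{\frac12+\frac r{2r+1}}$. This sequence
satisfies \eqref{eq:eps}. The posterior therefore attains that rate,
including its logarithmic factor.

\subsubsection{Dependence on the dimension}
Apart from its effect on $A$, $r$ and $\int f_0^2$, the dimension enters
the proof only through the condition $n\ge4p/D$ in \eqref{eq:large}.

\section{Upper bound for the numerator}\label{sec:upper}

We begin with the deterministic inequality \eqref{eq:key}. It holds
because every admissible $f$ has a neighborhood of prior mass at least
$n^{-O(I)}$ on which the likelihood is almost as large as at $f$.

\begin{lemma}\label{lem:key}
For every sample and every admissible $f$, we have $L(f)\le n^{BI(f)}Z$.
\end{lemma}

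\begin{proof}
Let $f$ have size $I$ and weights $\theta$. Shrink the convex set
$\Delta_I$ towards $\theta$:
\[
  S=\Bigl(1-\frac1n\Bigr)\theta+\frac1n\,\Delta_I\ \subset\ \Delta_I .
\]
The set $S$ occupies a fraction $n^{-(I-1)}$ of the volume of $\Delta_I$.
The unnormalized Dirichlet density lies between $1$ and $\tau_I^{-I}$ on
$\Delta_I$, so $S$ has conditional prior probability at least
$(\tau_I/n)^I$. (For $I=1$ this probability is one.) Let $G$ be the set of
histograms with the same partition as $f$ and with weights in $S$. Since
$I\le n$ and $D/p\ge4/n$,
\[
  \Pi(G)\ge I^{-\lambda I}\,(pI)^{-I}\Bigl(\frac{DI^{-\kappa}}{n}\Bigr)^I
  \ge 4n^{-BI}.
\]
Every $g\in G$ satisfies $g\ge(1-1/n)f$ pointwise, and hence
$L(g)\ge(1-1/n)^nL(f)\ge L(f)/4$. Therefore
$Z\ge\Pi(G)L(f)/4\ge n^{-BI}L(f)$.
\end{proof}

The $s$th power of this inequality bounds the numerator of
\eqref{eq:ratio} relative to a small power of the denominator.

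\begin{lemma}\label{lem:upper}
$\E(U/Z^s)\le ne^{\lambda N}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:key} and $n^{sB}\le N^\lambda$ give
$(L(f)/Z)^s\le N^{\lambda I(f)}$, so that
\begin{equation}\label{eq:temper}
  \frac{U}{Z^s}\le\int N^{\lambda I(f)}\,e^{sn\rho^2(f,f_0)}\,
  L(f)^{1-s}\,d\Pi(f).
\end{equation}
As $0<s<1/2$, the weighted arithmetic--geometric mean inequality gives
$f^{1-s}f_0^s\le(1-2s)f+2s\sqrt{ff_0}$. The right side has integral
$1-s\rho^2(f,f_0)$. By independence,
\[
  \E\bigl[L(f)^{1-s}\bigr]=\Bigl(\int f^{1-s}f_0^s\Bigr)^n
  \le e^{-sn\rho^2(f,f_0)}.
\]
Now take expectations in \eqref{eq:temper}. By Tonelli's theorem and
$N/I\le e^{N/I}$,
\[
  \E\frac{U}{Z^s}\le\int N^{\lambda I(f)}\,d\Pi(f)
  \le\sum_{I=1}^n\Bigl(\frac NI\Bigr)^{\lambda I}\le ne^{\lambda N}.
  \qedhere
\]
\end{proof}

\section{Lower bound for the denominator}\label{sec:lower}

By Lemma~\ref{lem:key}, a lower bound for $Z$ requires only one admissible
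density that is close to $f_0$ in Kullback--Leibler divergence. To pass
from the Hellinger distance to this divergence, we use an elementary
substitute for \cite[Theorem 5]{WS}.

\begin{lemma}\label{lem:kl}
If $n\ge3$ and $g$ is a density on $\Omega$ with $g\ge1/n$, then
\[
  K(f_0,g)\le9\rho^2(f_0,g)\log n+\frac1n\int f_0^2 .
\]
\end{lemma}

\begin{proof}
For all $u\ge0$,
\begin{equation}\label{eq:scalar}
  u\log u-u+1\le9(\sqrt u-1)^2\log n+u^2/n^2 .
\end{equation}
Indeed, if $u\le4$, then $u\log u\le u(u-1)$ shows that the left side is
at most $(u-1)^2\le9(\sqrt u-1)^2$. If $u>4$, then $\log(u/n^2)\le u/n^2$
shows that it is at most $2u\log n+u^2/n^2$, and $u\le4(\sqrt u-1)^2$.
Put $u=f_0/g$ in \eqref{eq:scalar}, multiply by $g$ and integrate, using
$1/g\le n$ in the last term.
\end{proof}

We obtain the required density by moving the weights of $f_N$ slightly
away from zero.

\begin{lemma}\label{lem:lower}
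$\E\log Z\ge-CN\log n$, where $C=18A^2+36+B+\int f_0^2$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_N$ be the weights of the density $f_N$ in
\eqref{eq:approx}. Let $g$ have the same partition and the weights
\[
  \Bigl(1-\frac Nn\Bigr)w_i+\frac1n,\qquad i=1,\dots,N.
\]
These sum to one and are at least $1/n>\tau_N$, so $g$ is admissible.
Every cell has volume at most one, so $g\ge1/n$. Moreover,
\[
  \rho^2(f_N,g)\le\int|f_N-g|\le\frac{2N}n,
  \qquad
  \rho^2(f_0,f_N)\le A^2N^{-2r}\le\frac{A^2N}{n}.
\]
The triangle inequality gives $\rho^2(f_0,g)\le(2A^2+4)N/n$. Applying
Lemma~\ref{lem:key} to $g$, and then Lemma~\ref{lem:kl}, we obtain
\[
  \E\log Z\ge\E\log L(g)-BN\log n=-nK(f_0,g)-BN\log n\ge-CN\log n.
  \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

It remains to insert the two bounds into \eqref{eq:ratio}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
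Write $\log W=\log(U/Z^s)-(1-s)\log Z$. All three terms are integrable:
$0\le\log W\le2sn$, while $\log Z$ is integrable by Lemma~\ref{lem:lower}
and $\E Z<\infty$. Jensen's inequality and Lemmas~\ref{lem:upper}
and~\ref{lem:lower} give
\begin{equation}\label{eq:moment}
  \E\log W\le\log\bigl(ne^{\lambda N}\bigr)+CN\log n
  \le(C+\lambda+1)N\log n .
\end{equation}
Since $\log W\ge0$, Markov's inequality yields
\[
  P_0^n\bigl(\log W>sn\epsilon_n^2/2\bigr)
  \le\frac{2(C+\lambda+1)N\log n}{sn\epsilon_n^2},
\]
which tends to zero by \eqref{eq:eps}, as $N\le2n^{1/(2r+1)}$. Outside
this event,
\[
  \Pi\bigl(f:\rho(f,f_0)\ge\epsilon_n\mid Y_1,\dots,Y_n\bigr)
  \le e^{-sn\epsilon_n^2}\,W\le e^{-sn\epsilon_n^2/2}.
\]
Finally, the sequence
$\epsilon_n=Mn^{-\frac r{2r+1}}(\log n)^{2+\frac1{2r}}$ satisfies
\eqref{eq:eps} for every $M>0$, and $n\epsilon_n^2\to\infty$. This proves
the last assertion.
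\end{proof}

\begin{remark}
Inequality \eqref{eq:moment} also gives a finite-sample risk bound. By
Jensen's inequality under the posterior, for every $n$ satisfying
\eqref{eq:large},
\[
  \E\int\rho^2(f,f_0)\,d\Pi(f\mid Y_1,\dots,Y_n)
  \le\frac{\E\log W}{sn}
  \le\frac{2(C+\lambda+1)}{s}\,n^{-\frac{2r}{2r+1}}\log n .
\]
By convexity, the same bound holds for the squared Hellinger risk of the
posterior mean.
\end{remark}

\begin{remark}
The theorem also holds for untruncated Dirichlet weights, that is, for
$\tau_I=0$. In the coordinates $\theta_1,\dots,\theta_{I-1}$, the set $S$
in Lemma~\ref{lem:key} then has volume $n^{-(I-1)}/(I-1)!\ge n^{-2I}$, and
the Dirichlet density is at least
$\Gamma(\alpha I)/\Gamma(\alpha)^I\ge(2\Gamma(\alpha))^{-I}$. Hence that
lemma holds with $B=\lambda+4$ once $n\ge8p\,\Gamma(\alpha)$. With this
value of $B$ in \eqref{eq:constants}, and this condition in place of
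\eqref{eq:large}, the rest of the proof is unchanged.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Barron}
Barron, A. R. (1987). Are Bayes rules consistent in information? In
\emph{Open Problems in Communication and Computation} (T. M. Cover and
B. Gopinath, eds.) 85--91. Springer, New York.

\bibitem{BC}
Barron, A. R. and Cover, T. M. (1991). Minimum complexity density
estimation. \emph{IEEE Trans. Inform. Theory} \textbf{37} 1034--1054.

\bibitem{BPY}
Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional
posteriors. \emph{Ann. Statist.} \textbf{47} 39--66.

\bibitem{BK}
Blum, A. and Kalai, A. (1999). Universal portfolios with and without
transaction costs. \emph{Machine Learning} \textbf{35} 193--205.

\bibitem{Cover}
Cover, T. M. (1991). Universal portfolios. \emph{Math. Finance}
\textbf{1} 1--29.

\bibitem{GGV}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence
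rates of posterior distributions. \emph{Ann. Statist.} \textbf{28}
500--531.

\bibitem{GM}
Gr\"unwald, P. D. and Mehta, N. A. (2017). A tight excess risk bound via a
unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity.
arXiv:1710.07732.

\bibitem{KT}
Krichevsky, R. E. and Trofimov, V. K. (1981). The performance of universal
encoding. \emph{IEEE Trans. Inform. Theory} \textbf{27} 199--207.

\bibitem{LLW17}
Liu, L., Li, D. and Wong, W. H. (2017). Convergence rates of a partition
based Bayesian multivariate density estimation method. \emph{Advances in
Neural Information Processing Systems} \textbf{30} 4738--4746.

\bibitem{LLW23}
Liu, L., Li, D. and Wong, W. H. (2023). Convergence rates of a class of
multivariate density estimation methods based on adaptive partitioning.
\emph{J. Mach. Learn. Res.} \textbf{24}(50) 1--64.

\bibitem{LW14}
Liu, L. and Wong, W. H. (2014). Multivariate density estimation via
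adaptive partitioning (I): Sieve MLE. arXiv:1401.2597.

\bibitem{LW15}
Liu, L. and Wong, W. H. (2015). Multivariate density estimation via
adaptive partitioning (II): Posterior concentration. arXiv:1508.04812.

\bibitem{LJW}
Lu, L., Jiang, H. and Wong, W. H. (2013). Multivariate density estimation
by Bayesian sequential partitioning. \emph{J. Amer. Statist. Assoc.}
\textbf{108} 1402--1410.

\bibitem{MHW}
Martin, R., Hong, L. and Walker, S. G. (2012). A note on Bayesian
convergence rates under local prior support conditions. arXiv:1201.3102.

\bibitem{SW}
Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior
distributions. \emph{Ann. Statist.} \textbf{29} 687--714.

\bibitem{WH}
Walker, S. and Hjort, N. L. (2001). On Bayesian consistency.
\emph{J. R. Stat. Soc. Ser. B} \textbf{63} 811--821.

\bibitem{WLP}
Walker, S. G., Lijoi, A. and Pr\"unster, I. (2007). On rates of
convergence for posterior distributions in infinite-dimensional models.
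\emph{Ann. Statist.} \textbf{35} 738--746.

\bibitem{WM}
Wong, W. H. and Ma, L. (2010). Optional P\'olya tree and Bayesian
inference. \emph{Ann. Statist.} \textbf{38} 1433--1459.

\bibitem{WS}
Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood
ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}
\textbf{23} 339--362.

\bibitem{Xing}
Xing, Y. (2008). Convergence rates of nonparametric posterior
distributions. arXiv:0804.2733.

\bibitem{Zhang}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of
minimum information complexity density estimation. \emph{Ann. Statist.}
\textbf{34} 2180--2210.

\end{thebibliography}

\end{document}
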